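# Exact Bayesian adaptation by rescaling an almost periodic Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a stationary Gaussian process with entire sample paths that, rescaled by a uniform variable, yields posteriors contracting at the minimax rate over every Hölder class, with no logarithmic factor. Its spectral measure is discrete. We show that a singular spectrum is necessary: if the spectral measure of a smooth stationary process has an absolutely continuous part, then no prior on the scaling factor gives the minimax rate on an interval of smoothness levels. Under an exponential moment condition we bound the logarithmic loss from below.

## 1. Introduction

A common way to put a prior on a function $w_0:[0,1]\to\mathbb R$ is to fix a Gaussian process $W$ and use the law of
$$t\mapsto W_{t/c},\qquad t\in[0,1].$$
The function may be a regression function, a log density, or the logit of a success probability. The scaling factor $c$ acts as a bandwidth, and is usually replaced by a random variable $C$ independent of $W$.

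Van der Vaart and Van Zanten [10] studied two kinds of processes with deterministic $c=c_n$. Smooth stationary processes with a positive spectral density can be tuned to any Hölder smoothness $\alpha>0$, but the rate obtained exceeds the minimax rate $n^{-\alpha/(1+2\alpha)}$ by a power of $\log n$. The $k$-fold integrated Brownian motion gives the minimax rate itself, in the bounded range $\alpha\le k+1$.

The same division runs through the later work on data-driven scaling. A randomly rescaled smooth process adapts to all $\alpha$ up to a logarithmic factor [12]. That factor was conjectured in [12] to be necessary, and Castillo, Kerkyacharian and Picard [2] proved a lower bound of this type for heat kernel priors. Processes of finite regularity adapt without a logarithm, on a range limited by their regularity ([3], [9], [14]). Infinite smoothness is suggested in [3] as the cause of the logarithm. In [14] the full range is reached by randomizing the regularity instead of the scale.

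In this paper we ask whether the choice between a logarithm and a bounded range is forced. Is there one stationary process whose random rescaling is exactly rate optimal for every $\alpha>0$? We show that there is, and that it can be taken band-limited. The assumption of [10] that has to be given up is the existence of a spectral density, which enters there only through an approximation lemma. Our process is
$$V_t=\xi_0+\sum_{m=2}^\infty\sum_{a=1}^{m-1}\sigma_{m,a}U^{m,a}_t,\qquad \sigma_{m,a}^2=m^{-6}\,2^{-a^2/(m-a)},\tag{1.1}$$
where
$$U^{m,a}_t=2^{-(a-1)/2}\sum_{2^{a-1}\le j<2^a}\Big(\xi_{m,j}\cos\frac{\pi jt}{2^m}+\xi'_{m,j}\sin\frac{\pi jt}{2^m}\Big)$$
and the variables $\xi_0,\xi_{m,j},\xi'_{m,j}$ are independent and standard normal. If $C$ is uniform on $(0,1)$, then the prior $V_{t/C}$ gives the rate $n^{-\alpha/(1+2\alpha)}$ for all $\alpha>0$, uniformly over Hölder balls of any radius (Theorem 3.2). Gamma, half-Cauchy and log-normal distributions for $C$ work equally well.

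The reason can be described informally as follows. If there is a spectral density, then a fixed band of frequencies contributes of the order $1/c$ degrees of freedom to the rescaled process. Their amplitudes are far above the noise level, so each costs $\log n$ in the small ball exponent. A block $U^{m,a}$ is periodic, and gains no degrees of freedom once $1/c$ exceeds its period. The weights in (1.1) are chosen so that, at the right scale, the number of degrees of freedom at $2^k$ times the noise level decreases geometrically in $k$.

Our second result (Theorem 3.4) is a converse. Let $W$ be stationary and infinitely differentiable, with a spectral measure $\mu$ that is not singular, and let $C$ have any fixed distribution. Then the minimax rate cannot hold for all $\alpha$ in an interval. Suppose in addition that $\int e^{\delta|\lambda|^r}d\mu(\lambda)<\infty$ for some $\delta,r>0$. If the posterior contracts at the rates $((\log n)^{\gamma_i}/n)^{\alpha_i/(1+2\alpha_i)}$ at distinct levels $\alpha_1,\dots,\alpha_k$, then
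$$\sum_{i=1}^k(1-\gamma_i)\le\frac1r.\tag{1.2}$$
For the stationary processes of [10] we may take $r=1$. At most one level is then free of a logarithm, and an exponent $\gamma<1$ is possible at only countably many levels. The exponent $1$ is the one found in [2], and we show that the sinc kernel attains it. Whereas [2] treats a particular kernel and family of hyperpriors in white noise, (1.2) covers all kernels in the class, all hyperpriors, and non-conjugate models.

Exact adaptation is known for priors of other types. The prior on the regularity in [14] depends on the sample size. The block prior of Gao and Zhou [4] does not, but for density estimation it requires $\alpha>1/2$ and a known bound on the parameter. The prior $V_{t/C}$ needs none of these restrictions.

We consider functions of one variable only. The lower bounds concern the worst case over a Hölder ball, and do not apply to deterministic scalings tuned to a known $\alpha$. We do not claim that the constant $1/r$ in (1.2) is optimal.

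Section 2 contains the results on the prior processes: small ball and approximation bounds for $V$, and eigenvalue bounds for processes with a non-singular spectrum. The results on posterior contraction are stated and proved in Section 3.

We write $\lesssim$ for inequality up to a constant that depends only on quantities that have been fixed, and $\asymp$ if this holds in both directions. The letter $K$ denotes such a constant and may change between occurrences. The uniform norm on $C[0,1]$ is $\|\cdot\|_\infty$. With $\underline\alpha$ the largest integer strictly below $\alpha$, the Hölder norm $\|f\|_\alpha$ is $\max_{k\le\underline\alpha}\|f^{(k)}\|_\infty$ plus the Hölder constant of order $\alpha-\underline\alpha$ of $f^{(\underline\alpha)}$. We also use
$$\|f\|_*^2=\min_{b\in\mathbb R}\int_0^1\big(|f(t)-b|\wedge1\big)^2\,dt.$$
The functional $\|\cdot\|_*$ satisfies the triangle inequality.

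## 2. Prior processes

Throughout, $W$ is a continuous, centered, stationary Gaussian process with spectral measure $\mu$, so that $\mathbb EW_sW_t=\int e^{i(s-t)\lambda}d\mu(\lambda)$. We call $W$ *smooth* if all moments of $\mu$ are finite. We set $W^c=(W_{t/c}:0\le t\le1)$ and
$$\varphi_W(T,\varepsilon)=-\log\Pr\Big(\sup_{0\le t\le T}|W_t|\le\varepsilon\Big).$$

### 2.1. Smooth stationary processes

The first lemma uses piecewise Taylor expansion, as in Lemma 2.3 of [10], combined with Šidák's inequality [8]. The latter states that $\Pr(\bigcap_k\{|G_k|\le x_k\})\ge\prod_k\Pr(|G_k|\le x_k)$ for centered, jointly Gaussian variables $G_k$.

**Lemma 2.1.** *Suppose that $\mu$ is supported in $[-\Lambda,\Lambda]$ and has mass at most $\sigma^2$. For every $p>0$ there is a constant $K_p$, depending only on $p$, such that*
$$\varphi_W(T,\varepsilon)\le K_p(1+\Lambda T)(\sigma/\varepsilon)^p,\qquad T,\varepsilon>0.\tag{2.1}$$
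*If $\ell=\log(\sigma/\varepsilon)\ge1$, then also $\varphi_W(T,\varepsilon)\lesssim(\ell+\Lambda T)\ell$. For a general smooth process and fixed $T,p>0$ we have $\varphi_W(T,\varepsilon)\lesssim\varepsilon^{-p}$.*

*Proof.* For any $\ell\ge1$, cover $[0,T]$ by at most $1+\Lambda T/\ell$ intervals of length $\ell/\Lambda$. Expand $W$ in a Taylor series at the left endpoint of each. The supremum of the $k$th term over the interval is the modulus of a centered normal variable with standard deviation at most $\sigma\ell^k/k!$. Requiring this to be at most $\varepsilon2^{-k-1}$, we obtain from Šidák's inequality that
$$\varphi_W(T,\varepsilon)\le\Big(1+\frac{\Lambda T}{\ell}\Big)\sum_{k\ge0}g\Big(\frac{2\sigma(2\ell)^k}{\varepsilon\,k!}\Big),\qquad g(x)=-\log\Pr(x|\xi_0|\le1).$$
For every $p>0$ we have $g(x)\lesssim x^p$ on $(0,\infty)$, and the choice $\ell=1$ gives (2.1). For $\ell=\log(\sigma/\varepsilon)$ the argument of $g$ is at most $2^{1-k}e^{5\ell}$. Since $g(x)\lesssim\log(1+x)$, the sum is then $\lesssim\ell^2$.

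For the last assertion, split $W$ into independent components with spectra in $|\lambda|<1$ and $2^{l-1}\le|\lambda|<2^l$, $l\ge1$. Apply (2.1) to the $l$th component with radius $\varepsilon2^{-l-1}$. The bounds are summable, because the variances decrease faster than any power of $2^{-l}$. □

**Lemma 2.2.** *Let $W$ be smooth, $T\ge1$, $0<\varepsilon<1$ and $R\ge1+\varphi_W(T,\varepsilon)$. There is a union $B$ of $\mathcal N$ balls of radius $7\varepsilon$ in $C[0,1]$ such that $\log\mathcal N\lesssim R+\log(T/\varepsilon)$ and $\Pr(W^c\notin B)\le2e^{-R}$ for all $c\ge1/T$.*

*Proof.* By Theorem 2.1 of [11], applied with $w_0=0$ and radius $2\varepsilon$, there are at most $e^{6R}$ functions $f\in C[0,T]$ such that, with probability at least $1-e^{-R}$, the path $W$ is within $6\varepsilon$ of one of them. By stationarity $\mathbb E\sup_{[0,T]}|W'|\lesssim T$. Borell's inequality then gives $\sup_{[0,T]}|W'|\le K(T+R)$ with probability at least $1-e^{-R}$. Take as centers the functions $t\mapsto f(st)$, with $s$ in a grid in $[0,T]$ of mesh $\varepsilon/(K(T+R))$. □

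### 2.2. A process with discrete spectrum

The block $U^{m,a}$ is stationary with unit variance and period $2^{m+1}$, and its spectrum lies in $|\lambda|\le\pi2^{a-m}$. By Bernstein's inequality its supremum is at most twice its maximum over $\lesssim2^a$ points, so $\mathbb E\sup_{\mathbb R}|U^{m,a}|\lesssim\sqrt a$. Since $\sum_{m,a}\sigma_{m,a}\sqrt a<\infty$, the series (1.1) converges uniformly on $\mathbb R$, almost surely.

Thus $V$ is stationary and almost periodic, with a discrete, compactly supported spectral measure. Splitting the series into a finite part and an independent, uniformly small remainder also shows that
$$\sup_{T>0}\varphi_V(T,\varepsilon)<\infty\qquad\text{for every }\varepsilon>0.\tag{2.2}$$

Fix $\alpha,\rho>0$. For an integer $A$, let $m(A)$ be the smallest integer $m>A$ such that $\sigma_{m,A}\ge\rho2^{-\alpha A}$. We shall see that $2^{-m(A)}$ is the scale suited to $\alpha$-smooth functions at resolution $2^{-A}$.

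**Lemma 2.3.** *For large $A$ the number $m=m(A)$ exists, and $A/(m-A)\to2\alpha$ as $A\to\infty$. Furthermore,*
$$\sigma_{m,A}\lesssim2^{-\alpha A},\qquad\sigma_{m,a}\gtrsim2^{-\alpha a-(A-a)/4}\quad(1\le a\le A).$$

*Proof.* With $u=m-A$ the defining inequality reads
$$3\log_2(A+u)+\frac{A^2}{2u}\le\alpha A-\log_2\rho.$$
For fixed $\eta\in(0,1)$ and large $A$, it fails for all $u\le(1-\eta)A/(2\alpha)$ and holds for $u=\lceil(1+\eta)A/(2\alpha)\rceil$. This proves the first assertion.

By minimality $\sigma_{m-1,A}<\rho2^{-\alpha A}$. The ratio $\sigma_{m,A}/\sigma_{m-1,A}$ is at most $2^{A^2/(2u(u-1))}$, which is bounded. Finally, $a\mapsto-\log_2\sigma_{m,a}$ is convex on $[0,A]$, whence
$$-\log_2\sigma_{m,a}\le\frac{A-a}{A}\,3\log_2m+\alpha a+|\log_2\rho|.$$
For large $A$ we have $3\log_2m\le A/4$. □

Let $\mathbb H^c$ be the reproducing kernel Hilbert space of $V^c$.

**Lemma 2.4.** *Fix $L>0$. Let $A$ be large, $m=m(A)$ and $2^{-m}\le c\le2^{1-m}$. If $\|w\|_\alpha\le L$, then there exists $f\in\mathbb H^c$ with $\|f-w\|_\infty\lesssim2^{-\alpha A}$ and $\|f\|^2_{\mathbb H^c}\lesssim2^A$.*

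*Proof.* Extend $w$ to a function of period $2^{m+1}c\in[2,4]$ with Hölder norm $\lesssim L$. By Jackson's theorem there are trigonometric polynomials $f_a$, $a\ge0$, with this period and of degree less than $2^a$, such that $\sup|f_a-w|\lesssim2^{-\alpha a}$.

Take $f=f_A$. Its Fourier coefficients of orders $2^{a-1}\le j<2^a$ are also those of $f_A-f_{a-1}$, so their squares sum to $\lesssim2^{-2\alpha a}$. The process $V^c$ has the independent component $\xi_0+\sum_{a\le A}\sigma_{m,a}U^{m,a}_{t/c}$, and $\|f\|_{\mathbb H^c}$ is at most the norm of $f$ relative to this component. By Lemma 2.3,
$$\|f\|_{\mathbb H^c}^2\lesssim1+\sum_{a\le A}\frac{2^a\,2^{-2\alpha a}}{\sigma_{m,a}^2}\lesssim\sum_{a\le A}2^{a+(A-a)/2}\lesssim2^A.\qquad\square$$

The approximation uses a single value of $m$. The next theorem shows that all the other values together cost no more than this one.

**Theorem 2.5.** *For large $A$ we have $\varphi_V(2^{m(A)},2^{-\alpha A})\lesssim2^A$.*

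*Proof.* Put $m=m(A)$, $u_0=m-A$ and $\varepsilon=2^{-\alpha A}$. Index the blocks as $U^{a+u,a}$ with $a,u\ge1$.

The terms with $u>m$, together with $\xi_0$, form a process with bounded variance and spectrum in $|\lambda|\le\pi2^{-m}$. By (2.1) with $p=1/\alpha$, its small ball exponent on $[0,2^m]$ at radius $\varepsilon/2$ is $\lesssim2^A$.

For $u\le m$ write $x=a-A$, $y=u_0-u$ and $\omega=1+|x|+|y|$. Assign to the corresponding term the radius $\varepsilon\omega^{-3}/K$, with $K$ so large that these radii sum to at most $\varepsilon/2$. By periodicity it suffices to bound the term on an interval of length $2^m\wedge2^{a+u+1}$. Its bandwidth is at most $\pi2^{-u}$, so the factor $1+\Lambda T$ in (2.1) is
$$\lesssim2^{a\wedge(m-u)}=2^A\,2^{x\wedge y}.$$

Let $\beta=A/u_0$. We have $a^2/u\ge2\beta a-\beta^2u$, with equality at $(A,u_0)$. Also $m/(a+u)\le\omega$. Hence, by Lemma 2.3,
$$\sigma_{a+u,a}\le\sigma_{m,A}\,\omega^3\,2^{-\beta x-\beta^2y/2}\lesssim\varepsilon\,\omega^3\,2^{-\beta x-\beta^2y/2}.$$
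For any fixed $p>0$, the small ball exponent of the term is therefore at most a constant times
$$2^A\,\omega^{6p}\,2^{\,x\wedge y-p(\beta x+\beta^2y/2)}.\tag{2.3}$$

Since $\beta\to2\alpha$, the numbers $\beta$ and $\beta^2/2$ stay in a fixed interval $[b_0,b_1]\subset(0,\infty)$. If $x,y\ge0$, take $p=2/b_0$. The last exponent in (2.3) is then at most $-x-y$. Otherwise $x\wedge y\le-(x^-+y^-)/2$, and with $p=1/(4b_1)$ this exponent is at most
$$-\tfrac14(x^-+y^-)-pb_0(x^++y^+).$$
Thus the bounds (2.3) sum over $(x,y)\in\mathbb Z^2$ to $\lesssim2^A$. The theorem follows because the terms are independent. □

To exclude scales that are too small, we shall use that $V$ contains a discrete white noise. For $J=2^{A-5}$ let $I_i=[(i-1)/J,(i-\frac12)/J]$, $i=1,\dots,J$.

**Lemma 2.6.** *Let $m>A\ge7$. There are continuous functions $\psi_1,\dots,\psi_J\ge0$ of period $2$, with $\sum_i\psi_i\le1$ and $\psi_i\ge7/8$ on $I_i$, such that $V$ is distributed as*
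$$t\mapsto\frac{\sigma_{m,A}}4\sum_{i=1}^JZ_i\,\psi_i(t/2^m)+\tilde V_t.$$
*Here the $Z_i$ are independent standard normal variables, and $\tilde V$ is a continuous process independent of them.*

*Proof.* Enlarge each $I_i$ by $1/(4J)$ on both sides. The enlarged intervals have length $1/J$ and do not overlap. Let $\psi_i$ be the convolution, on $\mathbb R/2\mathbb Z$, of the indicator of the $i$th one with the Fejér kernel of degree $32J-1$. This kernel is a probability density bounded by $1/(64Jt^2)$ on $[-1,1]$, so it has mass at most $1/8$ outside $|t|\le1/(4J)$. This gives the stated inequalities.

For $z\in\mathbb R^J$, the squared cosine and sine coefficients of $\sum_iz_i\psi_i$ sum to at most $\int_0^2(\sum_iz_i\psi_i)^2\le|z|^2/J$. Hence the coefficient vector of $\frac14\sigma_{m,A}\sum_iZ_i\psi_i$ has covariance at most $\sigma_{m,A}^2/(16J)$ times the identity. The coefficients of $\xi_0+\sum_{a\le A}\sigma_{m,a}U^{m,a}$ are independent, with variances at least $\sigma^2_{m,A}2^{1-A}=\sigma_{m,A}^2/(16J)$. The difference of the two covariance matrices is therefore nonnegative definite, which gives the decomposition. □

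### 2.3. Processes with a non-singular spectrum

Let $\Sigma(\Delta,q)$ be the covariance matrix of $\mathbf W=(W_\Delta,W_{2\Delta},\dots,W_{q\Delta})$. Let $D(\Delta,q,\tau)$ be the number of its eigenvalues that exceed $\tau$. The absolutely continuous part of $\mu$ enters our lower bounds only through the first assertion of the next lemma.

**Lemma 2.7.**

*(i) If $\mu$ is not singular, then there is $\kappa>0$ such that $D(1,q,\kappa)\ge\kappa q$ for all $q$.*

*(ii) If $J,p,q$ are positive integers with $J\le pq$, then $D(\Delta,J,\tau)\le p\,D(\Delta,q,\tau/p)$.*

*(iii) If $\tau\le1$ and $q\,\mu(|\lambda|>\Lambda)\le\tau/2$, then $D(\Delta,q,\tau)\lesssim1+\Lambda q\Delta+\log(q/\tau)$.*

*Proof.* (i) The measure $\mu$ dominates a density $g\le1$ that is supported in an interval of length $2\pi$ and has integral $g_0>0$. So $\Sigma(1,q)$ dominates the Toeplitz matrix of $g$. That matrix has trace $qg_0$ and eigenvalues in $[0,2\pi]$. At least $qg_0/(4\pi)$ of them must exceed $g_0/2$.

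(ii) The matrix $\Sigma(\Delta,J)$ is a principal submatrix of $\Sigma(\Delta,pq)$. By the Cauchy–Schwarz inequality, the latter is dominated by the block diagonal matrix with $p$ blocks equal to $p\,\Sigma(\Delta,q)$.

(iii) Discard the frequencies above $\Lambda$, and replace the remaining process by its Taylor polynomial of degree $d-1$ at zero. If $d\ge e^2\Lambda q\Delta$, the mean square Taylor remainder on $[0,q\Delta]$ is at most $\mu(\mathbb R)((\Lambda q\Delta)^d/d!)^2\le\mu(\mathbb R)e^{-2d}$. If also $q\mu(\mathbb R)e^{-2d}\le\tau/2$, then the mean square distance of $\mathbf W$ to a fixed subspace of dimension at most $d$ is bounded by $\tau$. Hence $D(\Delta,q,\tau)\le d$. □

**Lemma 2.8.** *Suppose that $\Pr(\|W^{1/T}\|_*\le\varepsilon)\ge e^{-R}$. If $q\Delta\le T$ and $1<x<1/\varepsilon$, then*
$$D(\Delta,q,x^4\varepsilon^2)\le1+\frac{4q}{x^2}+\frac{R+2q}{\log x}.$$

*Proof.* Put $\delta=x\varepsilon$. On the event in question, $W$ is within $\delta$ of a constant on $[0,T]$ outside a set of measure at most $T/x^2$. Consecutive windows of length $q\Delta$ fill at least half of $[0,T]$. Choose one of them at random, and place in it a uniformly shifted grid of $q$ points with spacing $\Delta$. The expected number of grid points in the exceptional set is at most $2q/x^2$. By Markov's inequality and stationarity, with probability at least $e^{-R}/2$ all but at most $4q/x^2$ coordinates of $\mathbf W$ are within $\delta$ of a common constant.

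Fix the set $S$ of these coordinates, and let $Q$ be the orthogonal projection on the vectors that are supported on $S$ and have sum zero. Then $|Q\mathbf W|^2\le q\delta^2$. By interlacing, the covariance of $Q\mathbf W$ has at least $d=D(\Delta,q,x^2\delta^2)-1-4q/x^2$ eigenvalues above $x^2\delta^2$. Therefore
$$\Pr(|Q\mathbf W|^2\le q\delta^2)\le e^{q/2}\,\mathbb Ee^{-|Q\mathbf W|^2/(2\delta^2)}\le e^{q/2}x^{-d}.$$
Summing over $S$ gives $e^{-R}/2\le2^qe^{q/2}x^{-d}$, and so $d\log x\le R+2q$. □

## 3. Posterior contraction rates

We observe an i.i.d. sample $X^{(n)}$ of size $n$ from a density $p_{w_0}$, and write $\mathbb E_w$ for expectation under $p_w$. The prior $\Pi$ on $w$ is the law of $V^C$ or $W^C$. Here $C$ is a positive variable, independent of the process, whose distribution does not depend on $n$.

Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Each of the three models below satisfies
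$$h^2(p_v,p_w)\vee\int p_v\log\frac{p_v}{p_w}\vee\int p_v\log^2\frac{p_v}{p_w}\lesssim\|v-w\|_\infty^2\qquad\text{if }\|v-w\|_\infty\le1,\tag{3.1}$$
and, for fixed $L$,
$$\|w-w_0\|_*\lesssim h(p_w,p_{w_0})\qquad\text{if }\|w_0\|_\infty\le L.\tag{3.2}$$

We use two standard facts, from Lemma 8.1 and Section 7 of [5]. Let $\mathcal L_n(w)$ be the likelihood ratio of $w$ to $w_0$.

(E) If $B\subset\{w:\|w-w_0\|_\infty\le\varepsilon\}$ with $\varepsilon\le1$, then by (3.1) we have $\int_B\mathcal L_n\,d\Pi\ge\Pi(B)e^{-Kn\varepsilon^2}$ with probability at least $1-1/(n\varepsilon^2)$ under $w_0$.

(T) If a set of densities is covered by $\mathcal N$ Hellinger balls of radius $\delta/4$, then there is a test of $p_{w_0}$ of level at most $\mathcal Ne^{-n\delta^2/8}$. Its error of the second kind is at most $e^{-n\delta^2/8}$ at every $p$ in the set with $h(p,p_{w_0})>\delta$.

We give the proofs for density estimation. They use the model only through (3.1), (3.2) and Lemma 3.1, which we afterwards verify for regression and classification.

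### 3.1. Density estimation

Let $p_w=e^w/\int_0^1e^w$. Property (3.1) is Lemma 3.1 of [11]. For (3.2), note that $h^2(p_w,p_{w_0})=\int p_{w_0}(e^{(w-w_0-b)/2}-1)^2$ for a constant $b$, that $p_{w_0}\ge e^{-2L}$, and that $|e^{x/2}-1|\gtrsim|x|\wedge1$.

In [12], scales that are too small are removed by the thin tail of the hyperprior. A uniform $C$ has no such tail, and we show instead that the data reject these scales. Rousseau and Szabó [7] exclude hyperparameters through their marginal likelihoods in a similar spirit. The following lemma does this with a single test based on cell counts.

**Lemma 3.1.** *For every $L$ there are constants $K_1,\delta_0>0$ with the following property. Let $J=2^{A-5}$ and $m>A$ depend on $n$, with $J/\log n\to\infty$, $J/n\to0$ and $\sigma_{m,A}\ge K_1\sqrt{J/n}$. Then there are tests $\phi_n$ such that, uniformly in $\|w_0\|_\infty\le L$, we have $\mathbb E_{w_0}\phi_n\to0$ and, for large $n$ and all $c\in[e^{-J},2^{-m}]$,*
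$$\mathbb E\Big[1\{h(p_{V^c},p_{w_0})\le\delta_0\}\;\mathbb E_{V^c}(1-\phi_n)\Big]\le2e^{-J}.$$

*Proof.* Put $\eta=\sqrt{J/n}$. Let $\nu_w$ be the distribution of one observation and $\hat\nu$ the empirical distribution. For $s=1/(c2^m)\in[1,e^J]$ define the disjoint cells
$$B_i=\{t\in[0,1]:st\in I_i+2\mathbb Z\},\qquad i=1,\dots,J.$$
The interval $[0,s]$ contains at least $s/3$ full translates of $I_i$, so $B_i$ has Lebesgue measure at least $1/(6J)$. Let $d_c(\nu,\nu')$ be the maximum of $|\nu(B)-\nu'(B)|$ over the $2^J$ unions $B$ of cells.

Replace $s$ by the nearest point of a grid in $[1,e^J]$ of mesh $\delta$, and shrink or enlarge all $I_i$ by $\delta$ at both ends. This brackets each union of cells between two sets whose difference has Lebesgue measure at most $4J\delta$. For $\delta$ a small multiple of $\eta/J$ the difference has $\nu_{w_0}$-measure at most $\eta$, and there are $\lesssim n(2e)^J$ brackets.

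Let $\phi_n=1$ if $|\hat\nu-\nu_{w_0}|>\eta$ on one of the bracketing sets, and $\phi_n=0$ otherwise. By Hoeffding's inequality, $\mathbb E_{w_0}\phi_n\lesssim n(2e)^Je^{-2J}\to0$. If $\phi_n=0$, then $d_c(\hat\nu,\nu_{w_0})\le2\eta$ for every $c$. By Hoeffding's inequality again, $\mathbb E_w(1-\phi_n)\le e^{-2J}$ whenever $d_c(\nu_w,\nu_{w_0})>3\eta$. It remains to prove that
$$\Pr\big(d_c(\nu_{V^c},\nu_{w_0})\le3\eta,\ h(p_{V^c},p_{w_0})\le\delta_0\big)\le e^{-J}.\tag{3.3}$$
For $w=V^c$ in this event we have $\sum_i|\nu_w(B_i)-\nu_{w_0}(B_i)|\le6\eta$. So at least $3J/4$ indices satisfy
$$|\nu_w(B_i)-\nu_{w_0}(B_i)|\le24\eta/J.\tag{3.4}$$

We need a volume bound. Suppose that $F:\mathbb R^d\to\mathbb R^d$ is continuously differentiable and that its *margins* $\partial_iF_i-\sum_{k\ne i}|\partial_kF_i|$ are positive everywhere. Then $F$ is injective, because the average of its Jacobian matrix over a segment is strictly diagonally dominant. By Ostrowski's inequality [6], the Jacobian determinant is at least the product of the margins. Hence, for any cube $Q$ and $b>0$,
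$$\operatorname{vol}\{z:F(z)\in Q,\text{ all margins at }z\text{ are at least }b\}\le b^{-d}\operatorname{vol}Q.\tag{3.5}$$

Fix a set $S$ of $J/2$ indices and an element $i_0\in S$. Put $S'=S\setminus\{i_0\}$. In Lemma 2.6, condition on $\tilde V$ and on the $Z_k$ with $k\notin S'$. Then $V^c$ takes the form
$$w(t)=g(t)+\sum_{k\in S'}z_k\psi_k(st),$$
with $g$ fixed and the $z_k$ independent $N(0,\sigma_{m,A}^2/16)$ variables. Define $F_i(z)=\log\nu_w(B_i)-\log\nu_w(B_{i_0})$ for $i\in S'$.

The derivative $\partial_kF_i$ is the difference of the $p_w$-averages of $\psi_k(st)$ over $B_i$ and over $B_{i_0}$. Every margin is therefore at least $\frac78-\frac18-\frac18$. If (3.4) holds for all $i\in S$, then $F(z)$ lies in a fixed cube of side $\lesssim\eta$, because $\nu_{w_0}(B_i)\gtrsim1/J$ and $\eta\to0$. By (3.5), this has probability at most $(K\eta/\sigma_{m,A})^{J/2-1}$, where $K$ depends only on $L$. Summing over $S$ gives the bound $2^J(K/K_1)^{J/2-1}$, which is at most $e^{-J}$ for large $K_1$. This proves (3.3), in the present model for any $\delta_0$. □

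We assume that the hyperprior satisfies, as $x\downarrow0$, for some $s>0$ and every $p>0$,
$$\Pr(C\le x)\le x^s,\qquad-\log\Pr(x\le C\le2x)=O(x^{-p}).\tag{3.6}$$
This holds for all the distributions mentioned in the introduction.

**Theorem 3.2.** *Let $\Pi$ be the law of $V^C$, where $V$ is the process (1.1) and $C$ satisfies (3.6). For all $\alpha,L>0$ there is a constant $M$ such that*
$$\sup_{\|w_0\|_\alpha\le L}\mathbb E_{w_0}\Pi\big(w:h(p_w,p_{w_0})>Mn^{-\alpha/(1+2\alpha)}\,\big|\,X^{(n)}\big)\to0.$$

*Proof.* All bounds below are uniform in $w_0$, and we may assume $s\le1$. Let $\varepsilon_n=n^{-\alpha/(1+2\alpha)}$, $A_0=\lceil(\log_2n)/(1+2\alpha)\rceil$ and $N=2^{A_0}$. Then $N^{-\alpha}\asymp\varepsilon_n$ and $N\asymp n\varepsilon_n^2$.

Let $m_0=m(A_0)$, with $\rho=1$. For $f\in\mathbb H^c$ the Cameron–Martin formula gives
$$\Pr(\|V^c-f\|_\infty\le\varepsilon)\ge e^{-\|f\|^2_{\mathbb H^c}/2}\Pr(\|V^c\|_\infty\le\varepsilon).$$
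By Lemma 2.4 and Theorem 2.5, it follows that $\Pr(\|V^c-w_0\|_\infty\le K\varepsilon_n)\ge e^{-KN}$ for $c\in[2^{-m_0},2^{1-m_0}]$. Since $m_0\lesssim A_0$, this interval has prior mass at least $e^{-KN}$, by (3.6). So by (E) there is a constant $K_0$ such that $\int\mathcal L_n\,d\Pi\ge e^{-K_0N}$ with probability tending to one.

Fix an integer $k\ge0$ with $s2^k>K_0$, and put $J=2^kN$ and $A=A_0+k+5$. Choose a constant $\rho$ with $\rho2^{-\alpha A}\ge K_1\sqrt{J/n}$ for all $n$, and let $m=m(A)$ for this $\rho$. By Fubini's theorem and the bound on the denominator, a set $\mathcal A$ of pairs $(c,w)$ has vanishing expected posterior mass if there are tests with
$$\mathbb E_{w_0}\phi_n\to0,\qquad\mathbb E\big[1_{\mathcal A}(C,V^C)\,\mathbb E_{V^C}(1-\phi_n)\big]\lesssim e^{-sJ}.$$
Abbreviate $h(p_w,p_{w_0})$ to $h$. The event $h>M\varepsilon_n$ is covered by the following four sets, and we give tests for each.

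1. For $\{c<e^{-J}\}$, take $\phi_n=0$ and use (3.6).

2. For $\{c\ge e^{-J},\,h>\delta_0\}$, apply Lemma 2.2 with $T=e^J$, $R=J$ and a small fixed $\varepsilon$, as is permitted by (2.2). Then $\log\mathcal N\lesssim J=o(n)$, and (3.1) and (T) provide the tests.

3. For $\{e^{-J}\le c\le2^{-m},\,h\le\delta_0\}$, use Lemma 3.1.

4. For $\{c\ge2^{-m},\,h>M\varepsilon_n\}$, apply Lemma 2.2 with $T=2^m$, $\varepsilon=2^{-\alpha A}$ and $R$ a large multiple of $J$, as is permitted by Theorem 2.5. Then $\log\mathcal N\lesssim J\lesssim n\varepsilon_n^2$, and (3.1) and (T) provide the tests when $M$ is large. □

We turn to the converse. Say that the posterior *has rate $\varepsilon_n$ at level $\alpha$* if, for some $M$,
$$\sup_{\|w_0\|_\alpha\le1}\mathbb E_{w_0}\Pi\big(w:h(p_w,p_{w_0})>M\varepsilon_n\,\big|\,X^{(n)}\big)\to0.$$
The next lemma extracts from a rate a time window $[0,T]$ on which $W$ has many eigenvalues at the noise level, but few far above it. Its first step is the comparison of prior masses that also underlies the lower bounds in [1] and [2].

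**Lemma 3.3.** *Let $W$ be smooth, with $\mu$ not singular, and let $\Pi$ be the law of $W^C$. Fix $0<\alpha_-\le\alpha_+$. There are constants $\kappa_0,\zeta,K>0$ such that the following holds for all large integers $J$. Let $\alpha\in[\alpha_-,\alpha_+]$ and $\varepsilon=\kappa_0J^{-\alpha}$, and let $n$ be such that $R=n\varepsilon^2\in[J,J\log J]$. If*
$$\sup_{\|w_0\|_\alpha\le1}\mathbb E_{w_0}\Pi\big(w:h(p_w,p_{w_0})>\zeta\varepsilon\,\big|\,X^{(n)}\big)\le\tfrac18,$$
*then there exists $0<T\le KR/\log J$ such that*
$$D\Big(\frac TJ,\,J,\,\frac{\varepsilon^2J}{KR}\Big)\ge\frac J{100},\tag{3.7}$$
$$D(\Delta,q,4x^4\varepsilon^2)\le\frac{K(q+R)}{\log x}\qquad\text{whenever }q\Delta\le T\text{ and }2\le x<\frac1{2\varepsilon}.\tag{3.8}$$

*Proof.* Take an infinitely differentiable function $0\le g\le1$ that is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. For $\theta\in\{-1,1\}^J$ put
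$$w_\theta(t)=\varepsilon\sum_{j=1}^J\theta_j\,g(Jt-j+1).$$
For small $\kappa_0$ we have $\|w_\theta\|_\alpha\le1$. Also $\|w_\theta\|_*\ge\varepsilon\|g\|_*$, where $\|g\|_*>0$. By (3.2) we can fix $\zeta\le1$ so small that $H_\theta=\{w:h(p_w,p_{w_\theta})\le\zeta\varepsilon\}$ is contained in $\{w:\|w-w_\theta\|_*\le\varepsilon/12\}$ and is disjoint from $B=\{w:\|w\|_\infty\le\zeta\varepsilon\}$.

There is $c_0>0$ with $\Pr(C\ge c_0)>0$. The last assertion of Lemma 2.1, with $p<1/\alpha_+$, then shows that $\Pi(B)\ge e^{-J}$ for large $J$. Under $w_0=w_\theta$, each of the events
$$\Pi(H_\theta\mid X^{(n)})\ge\tfrac12,\qquad\int_{H_\theta}\mathcal L_n\,d\Pi\le4\Pi(H_\theta),\qquad\int_B\mathcal L_n\,d\Pi\ge e^{-KR}$$
has probability at least $3/4$, by the hypothesis, Markov's inequality and (E). They thus occur together for some sample. On the first event the integral over $H_\theta$ is at least the integral over $B$. Hence $\Pi(H_\theta)\ge e^{-K_2R}$ for a constant $K_2$, and there exists $T_\theta>0$ with
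$$\Pr\big(\|W^{1/T_\theta}-w_\theta\|_*\le\varepsilon/12\big)\ge e^{-K_2R}.\tag{3.9}$$

On this event $\|W^{1/T_\theta}\|_*\le2\varepsilon$, so Lemma 2.8 gives (3.8) for $T=T_\theta$. If $T_\theta\ge1$, take $\Delta=1$, $q=\lfloor T_\theta\rfloor$ and $x=\varepsilon^{-1/4}$. Lemma 2.7(i) then yields $q\lesssim(q+R)/\log J$. Thus $T_\theta\lesssim R/\log J$ for every $\theta$.

It remains to find one $\theta$ for which (3.7) holds. Let $\tau=\varepsilon^2J/(K_3R)$, for a large constant $K_3$, and suppose that $D(T_\theta/J,J,\tau)<J/100$ for all $\theta$.

The covariance function of $W$ is Lipschitz. We can therefore cover the range of the $T_\theta$ by $J^{O(1)}$ intervals, on each of which $\Sigma(T/J,J)$ varies by at most $\tau$ in operator norm. For each interval that contains some $T_\theta$, select one. Let $E\subset\mathbb R^J$ be spanned by the constant vectors and by the eigenvectors of the selected matrix with eigenvalues above $\tau$. Then $\dim E\le1+J/100$.

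For any $T_\theta$ in the same interval, put $\mathbf W=(W_{jT_\theta/J})_{j\le J}$. Its projection on $E^\perp$ has covariance at most $2\tau$ times the identity. The exponential Markov inequality gives, for $K_3$ large,
$$\Pr\big(\operatorname{dist}^2(\mathbf W,E)>J\varepsilon^2/32\big)\le2^{J/2}e^{-J\varepsilon^2/(256\tau)}<\tfrac12e^{-K_2R}.\tag{3.10}$$

Now evaluate the path in (3.9) at the points $(j-1+v)/J$, with $v$ uniform on $[\frac14,\frac34]$. At these points $w_\theta$ equals $\varepsilon\theta_j$. On the event in (3.9), the sum of the $J$ truncated squared deviations has mean at most $J\varepsilon^2/72$ over $v$. By Markov's inequality and stationarity, with probability at least $\frac12e^{-K_2R}$ there is a constant $b$ such that $|\mathbf W_j-b-\varepsilon\theta_j|<\varepsilon/2$ for all but at most $J/9$ indices.

By (3.10), some realization of $\mathbf W$ has this property and also differs from a vector in $E$ by less than $\varepsilon/2$ in all but at most $J/8$ coordinates. So $E$ contains a vector whose signs agree with $\theta$ in all but at most $J/4$ coordinates.

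The positivity sets of the vectors in $E$ form a class of VC dimension at most $\dim E$. By Sauer's lemma ([13], Section 2.6) there are at most $\sum_{l\le\dim E}\binom Jl\le2^{0.09J}$ of them, for large $J$. A Hamming ball of radius $J/4$ has at most $2^{0.82J}$ points. Counting the vectors $\theta$ gives $2^J\le J^{O(1)}2^{0.91J}$, a contradiction. □

We compare these windows at one resolution $J$ and different levels $\alpha$. An eigenvalue at the noise level for a rough parameter is far above the noise level for a smoother one. The window must therefore shrink as $\alpha$ increases, while smoothness of $W$ limits how far it can shrink.

**Theorem 3.4.** *Let $W$ be a smooth stationary process whose spectral measure is not singular. Let $\Pi$ be the law of $W^C$, for an arbitrary positive variable $C$.*

*(i) There is no nonempty open interval such that the posterior has rate $n^{-\alpha/(1+2\alpha)}$ at every level $\alpha$ in the interval.*

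*(ii) Suppose that $\int e^{\delta|\lambda|^r}d\mu(\lambda)<\infty$ for some $\delta,r>0$. Let $0<\alpha_1<\dots<\alpha_k$ and $\gamma_1,\dots,\gamma_k\ge0$. If the posterior has rate $((\log n)^{\gamma_i}/n)^{\alpha_i/(1+2\alpha_i)}$ at level $\alpha_i$ for each $i$, then $\sum_i(1-\gamma_i)^+\le1/r$.*

*Proof.* Let $J\to\infty$ through the even integers, and put $\ell=\log J$.

(ii) We may discard the levels with $\gamma_i\ge1$. Lemma 3.3 applies at level $\alpha_i$ with $n=\lceil K'J^{1+2\alpha_i}\ell^{\gamma_i}\rceil$, for a large constant $K'$. Denote the resulting quantities by $\varepsilon_i,R_i,T_i$, and the threshold in (3.7) by $\tau_i$. Then
$$R_i\asymp J\ell^{\gamma_i},\qquad\tau_i\gtrsim\varepsilon_i^2/\ell,\qquad J\ell^{-1/r}\lesssim T_i\lesssim J\ell^{\gamma_i-1}.\tag{3.11}$$
The lower bound on $T_i$ follows from (3.7) and Lemma 2.7(iii), with $\Lambda$ a large multiple of $\ell^{1/r}$.

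For $i<k$ put $\Delta=T_i/J$, $q=J\wedge\lfloor T_{i+1}/\Delta\rfloor$ and $p=\lceil J/q\rceil$. By (3.11) we have $q\gtrsim J\ell^{-1/r}$ and $p\lesssim\ell^{1/r}$. With $x=J^{(\alpha_{i+1}-\alpha_i)/4}$ it follows that $4x^4\varepsilon_{i+1}^2\le\tau_i/p$ for large $J$. Combining (3.7) at level $\alpha_i$, Lemma 2.7(ii), and (3.8) at level $\alpha_{i+1}$ gives
$$\frac J{100}\le p\,D(\Delta,q,\tau_i/p)\lesssim\frac Jq\cdot\frac{q+R_{i+1}}\ell.$$
Hence $q\lesssim R_{i+1}/\ell=o(J)$. In particular $q=\lfloor JT_{i+1}/T_i\rfloor$, so that $T_{i+1}\lesssim T_i\,\ell^{\gamma_{i+1}-1}$. Multiplying these inequalities and using (3.11), we find
$$J\ell^{-1/r}\lesssim T_k\lesssim J\ell^{-\sum_i(1-\gamma_i)},$$
which proves (ii).

(i) Suppose that such an interval exists. For $l\in\mathbb N$ let $\mathcal S_l$ be the set of levels $\alpha$ at which, for all $n\ge l$ and $\|w_0\|_\alpha\le1$, the expected posterior mass of $\{h>l\,n^{-\alpha/(1+2\alpha)}\}$ is at most $1/8$. These sets cover the interval. By Baire's theorem one of them is dense in some interval $[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+$.

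Lemma 3.3 applies at all levels in $\mathcal S_l\cap[\alpha_-,\alpha_+]$, with $n=\lceil K'J^{1+2\alpha}\rceil$ and $R\asymp J$, uniformly in $\alpha$. Given a constant $y>1$, we can choose such levels $\alpha_1<\dots<\alpha_k$ with $\varepsilon_i/\varepsilon_{i+1}\ge y$ and $k\ge b\ell$, where $b>0$ does not depend on $J$. The thresholds in (3.7) satisfy $\tau_i\asymp\varepsilon_i^2$.

Suppose that $T_{i+1}\ge T_i/2$ for some $i$. For any fixed $x\ge2$ with $4x^4\varepsilon_{i+1}^2\le\tau_i/2$, we get as before
$$\frac J{100}\le2D\Big(\frac{T_i}J,\frac J2,\frac{\tau_i}2\Big)\le\frac{KJ}{\log x},$$
where $K$ does not depend on $x$ or $y$. Choosing first $x$ and then $y$ large makes this impossible. So $T_{i+1}<T_i/2$ for all $i$, and $T_k\lesssim J^{1-b\log2}$.

Because all moments of $\mu$ are finite, Lemma 2.7(iii) applies at level $\alpha_k$ with $\Lambda=J^{b/2}$. It gives $D(T_k/J,J,\tau_k)=o(J)$, which contradicts (3.7). □

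If $\mu$ is non-singular and compactly supported, then (ii) holds for every $r$, and no exponent $\gamma<1$ is possible at any level. The exponent $1$ can be attained at all levels at once. Let $\mu$ be uniform on $[-1,1]$, and let $1/C$ have density proportional to $e^{-T\log T}$ on $[1,\infty)$. Put $N=(n/\log n)^{1/(1+2\alpha)}$.

By Lemma 2.2 of [10] and its proof, for $1/c\in[N,2N]$ every $w_0$ with $\|w_0\|_\alpha\le1$ is within $KN^{-\alpha}$ of an element of the reproducing kernel Hilbert space with square norm $\lesssim N$. The second bound of Lemma 2.1 then gives $\Pi(\|w-w_0\|_\infty\le KN^{-\alpha})\ge e^{-KN\log n}$. The event $1/C>K'N$ has negligible prior mass in comparison when $K'$ is large. For the other scales, Lemma 2.2 gives a cover with $\log\mathcal N\lesssim N\log n$. By (E) and (T) the posterior has rate $N^{-\alpha}$.

Among band-limited processes, the best logarithmic exponent is thus $1$ if the spectrum has an absolutely continuous part, and $0$ if a singular spectrum is allowed.

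### 3.2. Random design regression

Let the observations be copies of $(X,Y)$, where $Y=w_0(X)+e$ for an independent $N(0,\sigma_0^2)$ error $e$ with $\sigma_0$ known. Assume that the distribution $G$ of $X$ has a density on $[0,1]$ that is bounded away from zero and infinity. Property (3.1) follows by direct calculation. Moreover,
$$h^2(p_w,p_{w_0})=2\int\big(1-e^{-(w-w_0)^2/(8\sigma_0^2)}\big)\,dG\asymp\int_0^1\big(|w-w_0|\wedge1\big)^2\,dt,\tag{3.12}$$
which implies (3.2).

For Lemma 3.1 put $\Psi(x)=\Phi(x/\sigma_0)$, with $\Phi$ the standard normal distribution function. Redefine
$$\nu_w(B)=\Pr\nolimits_w(X\in B,\,Y>0)=\int_B\Psi(w)\,dG,$$
and let $\hat\nu$ be its empirical counterpart. The construction of the test is unchanged, and only (3.3) needs a new argument.

By (3.12) we can choose $\delta_0$ such that $h(p_w,p_{w_0})\le\delta_0$ forces $\{|w-w_0|>1\}$ to have Lebesgue measure at most $1/48$. This set then meets at most $J/4$ cells in measure greater than $1/(12J)$. On the event in (3.3) there is consequently a set $S$ of $J/2$ indices $i$ for which (3.4) holds and $|w|\le L+1$ on a part of $B_i$ of measure at least $1/(12J)$.

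Fix $S$, condition on $\tilde V$ and the $Z_k$ with $k\notin S$, and put $F_i(z)=\nu_w(B_i)$ for $i\in S$. The $i$th margin is at least $\frac34\int_{B_i}\Psi'(w)\,dG$. This is positive everywhere, and is $\gtrsim1/J$ when $S$ has the properties just listed. By (3.4), $F(z)$ then lies in a fixed cube of side $48\eta/J$. So (3.5) bounds the probability in (3.3) by $2^J(K/K_1)^{J/2}$, which is at most $e^{-J}$ for large $K_1$.

Theorems 3.2 and 3.4 therefore hold in this model, for the loss (3.12).

### 3.3. Classification

Let $X$ be as in Section 3.2, and let $Y\in\{0,1\}$ satisfy $\Pr(Y=1\mid X)=\Psi(w_0(X))$ for the logistic function $\Psi$. Property (3.1) holds because $\log\Psi$ and $\log(1-\Psi)$ have bounded first and second derivatives. Since $\sqrt\Psi$ is increasing, with derivative bounded away from zero on $[-L-1,L+1]$, we have
$$h^2(p_w,p_{w_0})\gtrsim\int_0^1\big(|w-w_0|\wedge1\big)^2\,dt\qquad\text{if }\|w_0\|_\infty\le L.$$
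This gives (3.2), and the proof of Lemma 3.1 in Section 3.2 applies with the present $\Psi$.

For bounded $w_0$, the distance $h(p_w,p_{w_0})$ is equivalent to the $L_2(G)$-distance between $\Psi(w)$ and $\Psi(w_0)$. Theorems 3.2 and 3.4 thus hold for this distance on the binary regression functions.
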